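# A $2^{\Omega(n/\log n)}$ LOWER BOUND FOR THE LEMKE–HOWSON METHOD UNDER NOISE OF SMALL CONSTANT SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an absolute constant $c>0$ and every large $n$, there is an $n$ by $n$ game with payoffs in $[-1,1]$ that has the following property. Add independent mean-zero noise, bounded by $c$, to the payoffs. Then, with probability tending to one, every Lemke–Howson path has at least $2^{cn/\log n}$ edges. The same bound holds for every polygonal path from a pair of pure strategies to an equilibrium point that violates at most $cn$ equilibrium conditions at a time. No complexity assumption is used. For the Lemke–Howson method, the order of the exponent is optimal up to the factor $\log n$.

## A. Introduction

A bimatrix game of order $n$ is a pair $(A,B)$ of real $n$ by $n$ matrices. The two players choose probability vectors $x$ and $y$, and receive $x^TAy$ and $x^TBy$. Row $i$ is a *best reply* if it maximizes $(Ay)_i$, and column $j$ is a best reply if it maximizes $(B^Tx)_j$. The pair $(x,y)$ is an *equilibrium point* if only best replies have positive probability.

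Lemke and Howson [13] found an equilibrium point by relaxing one of these $2n$ conditions and following the resulting path of edges of a polyhedron. They offered this as an efficient method, akin to the simplex method. Savani and von Stengel [20] constructed games in which all $2n$ such paths are exponentially long. Their games come from cyclic polytopes, whose numerical fragility is discussed in [10]. For the simplex method, bad examples are indeed fragile: Spielman and Teng [22] proved that a small random perturbation makes the expected number of shadow-vertex pivots polynomial. One may ask whether the Lemke–Howson method is efficient in the same sense.

The published evidence against this is conditional. Chen, Deng and Teng [4] excluded polynomial smoothed complexity unless PPAD has randomized polynomial algorithms. Boodaghians, Brakensiek, Hopkins and Rubinstein [2] extended the hardness to noise of small constant size. Goldberg, Papadimitriou and Savani [7] showed that, without noise, computing the end of a Lemke–Howson path is PSPACE-complete.

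This paper gives an unconditional answer with a nearly optimal exponent. There are games with payoffs in $[-1,1]$ whose Lemke–Howson paths all have length $2^{\Omega(n/\log n)}$, with high probability, after any independent mean-zero perturbation bounded by a small absolute constant. No such path is ever longer than $16^n$. The lower bound persists if a small constant fraction of the conditions may be relaxed, and the relaxed set may change along the way. It therefore applies to every pivoting method that starts from pure strategies and stays this close to complementarity, however its pivots are chosen.

Several ideas are borrowed. Long tubes of approximate fixed points go back to Hirsch, Papadimitriou and Vavasis [8], and Rubinstein [19] protected them with error-correcting codes. The relaxed condition is made to drive a homotopy in [7]. A random zero-sum game is used to spread the strategies in [2]. The main additions here are a curve of length $2^{\Omega(n/\log n)}$ whose errors are corrected by only $O(n)$ gates, and a simulation of these gates by $O(n)$ strategies with bounded payoffs that tolerates constant noise.

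The argument has three steps. We construct the curve and a fixed-point system that forces its traversal (§C). We collect estimates for random matrices (§D). We then place the system in a game (§E). The main results are Theorems 2 and 3.

## B. A geometric formulation

Call a pure strategy *missing* at $(x,y)$ if it has positive probability and is not a best reply. A *$k$-defective path* is a continuous path of pairs of mixed strategies, made of finitely many line segments, such that

1. it starts at a pair of pure strategies and ends at an equilibrium point;
2. at each of its points at most $k$ strategies are missing.

Write $\mathbf 1$ for a vector of ones. Let $A_*$ and $B_*$ be positive matrices obtained by subtracting the payoffs from a large constant. The method of [13] works in $X\times Y$, where
$$X=\{x\ge0: B_*^Tx\ge\mathbf 1\},\qquad Y=\{y\ge0:A_*y\ge\mathbf 1\}.$$
Its first extreme point is a pair of multiples of unit vectors. From there it follows edges on which all but one of the conditions
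$$x_i\big((A_*y)_i-1\big)=0,\qquad y_j\big((B_*^Tx)_j-1\big)=0\tag{1}$$
hold. We call these *Lemke–Howson paths*; there is one for each choice of the omitted condition.

Scaling $x$ and $y$ to probability vectors takes segments to segments. A strategy whose condition (1) holds is not missing. So a Lemke–Howson path gives a 1-defective path with no more segments than it has edges. This remains true when degeneracy is resolved by the symbolic perturbation of [13], since the perturbed edges tend to segments on which the same conditions hold. It is therefore enough to bound the number of segments of defective paths.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_1$ is the sum of absolute values. The map $\operatorname{clip}$ replaces each coordinate by the nearest point of $[-1,1]$. Constants never depend on the size parameters $n$ and $\ell$, which are assumed large.

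## C. A long path of approximate fixed points

### A code over the circle

We need expanders with a large cyclic symmetry. These are known [1], and were used for quasi-cyclic codes in [17]. A short proof gives what is required here.

**LEMMA 1.** *Let $\lambda>0$. There are arbitrarily large $\Delta$ such that the following holds for all large $\ell$. Put $L=\lceil\log_2\ell\rceil$ and $V=\{1,\dots,L\}\times\mathbb Z_\ell$. Then there are permutations $\pi_1,\dots,\pi_\Delta$ of $V$ that commute with the shift $T(i,s)=(i,s+1)$, and whose average has norm at most $\lambda$ on functions of mean zero.*

*Proof.* By the existence of expanders [9], there are a constant number $D_0$ of permutations $\tau_k$ of $\{1,\dots,L\}$ whose average has norm at most $1/2$ on functions of mean zero. Repeating them, assume $D_0\ge48$. Choose $a_{k,i}\in\mathbb Z_\ell$ independently and uniformly, and let $\pi_k(i,s)=(\tau_ki,\,s+a_{k,i})$.

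We claim that, for some choice of the $a_{k,i}$,
$$\operatorname{avg}_{k,i}|f(i)-\chi(a_{k,i})f(\tau_ki)|^2\ \ge\ \tfrac1{100}\operatorname{avg}_i|f(i)|^2\tag{2}$$
for all complex $f$ and all nontrivial characters $\chi$ of $\mathbb Z_\ell$.

Suppose (2) fails for an $f$ of mean square 1. Expansion, applied to $|f|$, shows that $|f|$ is within $1/5$ of the constant 1 in root mean square. Hence $f$ is within $1/4$ of a function $f'$ whose values are 64th roots of unity. The left side of (2) for $f'$ is then at most 1.

For fixed $f'$ and $\chi$, that left side is an average of $D_0L$ independent variables in $[0,4]$ with mean 2. By Hoeffding's inequality it is at most 1 with probability at most $e^{-6L}$. Since $\ell\,64^Le^{-6L}<1$, the claim follows.

For the trivial character, (2) holds for $f$ of mean zero by expansion. Now adjoin $D_0$ copies of the identity to the $\pi_k$. Decomposing into characters and using the parallelogram law, we see that the average of these $2D_0$ permutations has squared norm at most $1-1/400$ on functions of mean zero. Take all their products of a sufficiently large fixed length. ∎

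We also use the standard existence of unbalanced expanders with unique neighbors [9], [21]. There is $\alpha>0$ such that, for every large $\Delta$, some zero-one matrix $P$ with $\Delta$ columns and at most $\Delta/4$ rows has this property: for each nonempty set of at most $2\alpha\Delta$ columns, some row has exactly one 1 in those columns. Fix $\Delta$ and $P$ so that Lemma 1 holds with $\lambda=\alpha/4$.

Form a bipartite multigraph on two copies of $V$, joining $v$ on the left to $\pi_kv$ on the right by an edge of color $k$. Its edge set $E$ has size
$$g=\Delta\ell\lceil\log_2\ell\rceil .$$
The shift $T$ acts on $E$, preserves colors, and has orbits of length $\ell$.

Let $\mathcal C$ be the group of all $\theta\in(\mathbb R/\mathbb Z)^E$ with
$$\theta_{Te}=2\theta_e\ \text{ for each edge } e,\qquad P\theta|_v=0\ \text{ for each vertex } v.\tag{3}$$
Here $\theta|_v$ lists the values on the edges at $v$, in order of color. Put $M=2^\ell-1$.

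**LEMMA 2.** *$\mathcal C$ has an element of order $M$.*

*Proof.* Pick one edge $e$ from each of the $\Delta L$ orbits. For integers $k_e$, set $\theta_{T^je}=2^jk_e/M$ for $0\le j<\ell$. The first relations in (3) hold because $2^\ell\equiv1\pmod M$.

The relation at $Tv$ is twice the relation at $v$, so it need only be imposed at one vertex of each of the $2L$ vertex orbits. It suffices, then, to satisfy at most $\Delta L/2$ homogeneous integer equations in the $\Delta L$ unknowns $k_e$. A solution with greatest common divisor 1 gives an element of order $M$. ∎

Write $\langle\theta\rangle$ for the distance from $\theta$ to the nearest integer. The doubling relations will turn coarse information into precise information. The vertex relations will repair places where even the coarse information is wrong, as in Zémor's decoder [24].

Fix an integer $r_1$ with $2^{r_1}\ge4\Delta^\Delta$. Given $R\ge1$, put $r=r_1R$. For $I\subset E$ let
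$$I_0=\{e:T^je\in I\text{ for some }0\le j\le r\}.$$
For $1\le i\le R$, let $V_i$ consist of the vertices that meet more than $\alpha\Delta$ edges of $I_{i-1}$, taken on the left for odd $i$ and on the right for even $i$. Let $I_i$ consist of all edges at $V_i$.

Let $U_e$ be the set of edges $T^jf$, where $0\le j\le r$ and $f$ is within distance $R$ of $e$ in the line graph. It has at most $(r+1)(2\Delta)^R$ elements, and each edge belongs to at most that many sets $U_e$.

**LEMMA 3.**

(a) *If $(r+1)\#I\le\alpha^2g/2$, then $\#I_R\le4^{1-R}(r+1)\#I/\alpha$.*

(b) *Let $\theta\in\mathcal C$, let $I,I'\subset E$, and let $e\notin I_R\cup I'_R$. If $\langle\theta_f\rangle\le1/10$ for all $f\in U_e\setminus(I\cup I')$, then $\langle\theta_e\rangle\le4^{-R}$.*

(c) *There is a constant $0<\delta\le1$ such that $\operatorname{avg}_e\cos2\pi\theta_e\le1-\delta$ for every nonzero $\theta\in\mathcal C$.*

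*Proof.* (a) We have $\#V_1\le\#I_0/(\alpha\Delta)\le\alpha\#V/2$. Whenever $\#V_i\le\alpha\#V/2$, counting the edges between $V_i$ and $V_{i+1}$ by Lemma 1 gives
$$\alpha\,\#V_{i+1}\le\frac\alpha2\#V_{i+1}+\frac\alpha4\sqrt{\#V_i\,\#V_{i+1}} .$$
Thus $\#V_{i+1}\le\#V_i/4$. Finally, $\#I_R=\Delta\#V_R$.

(b) We show by induction that $\langle\theta_f\rangle\le\Delta^{\Delta i}2^{-r}$ for each $f\notin I_i\cup I'_i$ within distance $R-i$ of $e$. For $i=0$ we have $\langle2^j\theta_f\rangle\le1/10$ for all $j\le r$. Each doubling therefore doubles the distance to the integers, and the bound follows.

For $i\ge1$, let $v$ be the end of $f$ on the side used in step $i$. At most $2\alpha\Delta$ edges at $v$ lie in $I_{i-1}\cup I'_{i-1}$, and the others obey the bound for $i-1$. Some row of $P$ involves exactly one exceptional edge. By (3), that edge obeys the bound multiplied by $\Delta$. Remove it from the exceptional set and repeat, at most $\Delta$ times. The case $i=R$ gives (b).

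(c) Fix $R\ge2$ with $4^{1-R}(r+1)<\alpha$, and let $I=\{e:\langle\theta_e\rangle>1/10\}$. The doubling relations show that $I$ is nonempty. By (b), with $I'$ empty, $I\subset I_R$. The conclusion of (a) is therefore false, so $\#I>\alpha^2g/(2r+2)$. This proves (c). ∎

### The curve

Let $\theta\in[0,1)^E$ represent an element of $\mathcal C$ of order $M$. Write $\omega(t)=\exp(2\pi it)$, and define
$$\gamma(t)=\big((\omega(t\theta_e))_{e\in E},\ \omega(t)\mathbf 1\big)\in\mathbb C^g\times\mathbb C^g=\mathbb R^{4g}.$$
The second block is a clock, and the first records how many turns the clock has made.

For $z=(z',z'')$ in this space, let $m'(z)$ and $m''(z)$ be the complex means of the two blocks. Put $\|z\|_g=\|z\|/\sqrt g$. Then
$$4|t-t'|\le\|\gamma(t)-\gamma(t')\|_g\le9|t-t'|\qquad\text{for }|t-t'|\le1/2.\tag{4}$$

**LEMMA 4.** *There are constants $0<16\rho<\kappa\le1/20$ and a map $F_0:[0,1]\times\mathbb R^{4g}\to[-1,1]^{4g}$ with the following properties.*

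(a) *Each coordinate of $F_0(s,z)$ is an $O(1)$-Lipschitz function of $s$, $m'(z)$, $m''(z)$ and $O(1)$ coordinates of $z$. Apart from the means, each coordinate of $z$ is read $O(1)$ times.*

(b) *If $0\le t\le M-1$ and $\|z-\gamma(t)\|_g\le\rho$, then there is $\tau$ with $|\tau-t|\le\rho$ such that*
$$\|F_0(s,z)-\gamma(t^*)\|_g\le\rho/10,\qquad t^*=\max\big(0,\ \tau+\kappa(\tfrac12-s)\big).$$

*Proof.* Take $\kappa=\delta/20$. Let $\rho$ be small, and use Lemma 3 with $R=\lceil\log_2(1/\rho)\rceil$. Implied constants in this proof do not depend on $\rho$.

Consider a triple $(s,z,t)$ as in (b). Since $|m''(z)-\omega(t)|\le\rho$, there is a unique $\tau$ within $\rho$ of $t$ with $\omega(\tau)=m''(z)/|m''(z)|$. By (4), $\|z-\gamma(\tau)\|_g\le10\rho$. So the set
$$I=\{f:|z'_f-\omega(\tau\theta_f)|>1/10\}$$
has at most $10^4\rho^2g$ elements. For small $\rho$, Lemma 3(a) gives
$$\#I_R=O\big(\rho^4\log(1/\rho)\big)\,g.\tag{5}$$
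Call the triple *good at $e$* if $e\notin I_R$. Its *view at $e$* is the list consisting of $s$, $m'(z)$, $m''(z)$ and $(z'_f)_{f\in U_e}$.

Take two triples, the second marked by tildes, whose views at $e$ differ by at most $\rho^2$ in each entry. Comparing $m''$ gives $\tilde\tau=\tau+k+O(\rho^2)$ for an integer $k$. We claim that also
$$\tilde t^*=t^*+k+O(\rho^2).\tag{6}$$
This is clear if $k=0$, or if both $\tau$ and $\tilde\tau$ exceed $\kappa/2$. Otherwise, by symmetry, we may assume $k\ne0$ and $\tau\le\kappa/2$. Then $|\tau|\le\kappa/2$, $|\tilde\tau-k|\le\kappa$ and $1\le k\le M-1$. By Lemma 3(c),
$$\operatorname{Re}m'(z)\ge1-\pi\kappa-10\rho,\qquad \operatorname{Re}m'(\tilde z)\le1-\delta+2\pi\kappa+10\rho .$$
For small $\rho$ this contradicts the closeness of the views. So (6) holds, and $\omega(t^*)$ and $\omega(\tilde t^*)$ differ by $O(\rho^2)$.

Suppose further that both triples are good at $e$. For $f\in U_e\setminus(I\cup\tilde I)$ we have $|\omega(k\theta_f)-1|\le1/5+O(\rho^2)$, and hence $\langle k\theta_f\rangle\le1/10$. Lemma 3(b), applied to $k\theta$, gives $\langle k\theta_e\rangle\le\rho^2$. By (6), $\omega(t^*\theta_e)$ and $\omega(\tilde t^*\theta_e)$ also differ by $O(\rho^2)$.

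Now fix one of the four real coordinates belonging to $e$. Each triple good at $e$ has a view $o$, and a desired value $y\in[-1,1]$, which is that coordinate of $\gamma(t^*)$. Define this coordinate of $F_0$ at an arbitrary view $o'$ to be
$$\operatorname{clip}\ \inf_{(o,y)}\big(y+2\rho^{-2}\|o'-o\|_\infty\big).$$
This function is $2\rho^{-2}$-Lipschitz. By what was just shown, it is within $O(\rho^2)$ of the desired value for every triple good at $e$.

Together with (5), this bounds the error in (b) by $O(\rho^2\sqrt{\log(1/\rho)})$. Fix $\rho$ small enough. ∎

The parameter $s$ pushes the point forward along the curve when $s<1/2$, and backward when $s>1/2$. We make $s=1$ a complete reset by defining
$$F(s,z)=(1-\lambda(s))F_0(s,z)+\lambda(s)\gamma(0),\qquad\lambda(s)=\max(0,4s-3).$$

**LEMMA 5.** *Let $(s,z)$ move continuously, subject to $\|z-F(s,z)\|_g\le\rho/10$, from a point with $s=1$ to a point with $s\le1/4$. If the path of $z$ is polygonal, it has at least $2^\ell$ segments.*

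*Proof.* Say that $(s,z)$ is *at $t$* if $0\le t\le M-1$, $\|z-\gamma(t)\|_g\le\rho$, and either $t=0$ or $s\le3/4$. The first point of the path is at 0.

Let a point of the path be at $t$, and take $\tau$ and $t^*$ from Lemma 4. If $s\le3/4$, then $F=F_0$. If $s>3/4$, then $t=0$ and $t^*=0$. In both cases $F(s,z)$ is within $\rho/10$ of $\gamma(t^*)$, so
$$\|z-\gamma(t^*)\|_g\le\rho/5 .\tag{7}$$
By (4), $|t^*-t|\le\rho$, and hence $|t^*-\tau|\le2\rho$. Since $\kappa>16\rho$, the formula for $t^*$ now shows that
$$s>1/4,\qquad\text{and}\qquad t^*=0\ \text{ if }s\ge5/8.\tag{8}$$

Cut the path into finitely many pieces, on each of which $z$ varies by at most $\rho/2$ and $s$ by at most $1/8$. If a piece begins at $t$, then by (7) and (8) all its points are at $t^*$, unless $t^*>M-1$. By (8), the last point of the path is not at any $t$. So the successive values $t^*$, which change by at most $\rho$ at a time, must pass from 0 to beyond $M-1$.

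Until this happens, $m''(z)$ stays within $\rho$ of $\omega(t^*)$. It is therefore nonzero, and its argument increases by more than $2\pi(M-2)$. Along a line segment that avoids the origin, the argument changes by less than $\pi$. There are thus more than $2(M-2)\ge2^\ell$ segments. ∎

**THEOREM 1.** *There are an integer $K$ and a number $0<\varepsilon\le1$, independent of $\ell$, with the following property. For every large $\ell$ there are $d\le Kg$, a $d$ by $d$ matrix $W$ with absolute row and column sums at most $K$, and vectors $b_0,b_1\in[-K,K]^d$, such that every polygonal path of points $(\xi,u)\in[0,\infty)\times\mathbb R^d$ that satisfies*
$$\|u-\operatorname{clip}(Wu+b_0+\xi b_1)\|\le\varepsilon\sqrt g,\tag{9}$$
*starts with $\xi\ge1$, and ends with $\xi\le1/4$, has at least $2^\ell$ segments.*

*Proof.* Linear combinations of clipped affine functions are uniformly dense in the continuous functions on a cube [5]. The coordinates of $F$ are bounded and uniformly Lipschitz functions of boundedly many arguments, so they lie in a compact family. For $z\in[-1,1]^{4g}$, each is therefore approximated within $\rho/40$ by such a combination with $O(1)$ terms and bounded coefficients.

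Let $u$ consist of $z$ together with the following variables for each coordinate of $F$: a private copy of $s$, and one variable for each clipped affine term. Define $\operatorname{clip}(Wu+b_0+\xi b_1)$ so that it assigns

- the value $\operatorname{clip}(\xi)$ to each copy of $s$;
- the corresponding clipped affine expression to each term variable;
- the clipped linear combination of its term variables to each coordinate of $z$.

The two means contribute coefficients of size $O(1/g)$ to $O(g)$ rows. By Lemma 4(a), all absolute row and column sums of $W$ are therefore bounded, and so is $\|W\|$.

Suppose (9) holds, and put $s=\min(\xi,1)$. Then $z$ is within $\varepsilon$ of the cube in the norm $\|\cdot\|_g$. All maps involved are $O(1)$-Lipschitz in that norm. Following the error through the three layers gives
$$\|z-F(s,z)\|_g\le\rho/20+O(\varepsilon).$$
For small $\varepsilon$, Lemma 5 applies. ∎

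## D. Random matrices

Noise of constant size acts strongly on strategies of small support, so concentration must be measured at every scale. Let $J=\lceil\log_2\sqrt n\rceil$. For $1\le j\le J$, and vectors $p$ of any dimension at most $n$, put
$$w_j=\frac{2^j}{\sqrt n},\qquad K_j(p)=\min_{p=p'+p''}\big(\|p'\|_1+\sqrt j\,\|p''\|\big),$$
$$\Omega_j=\{p:\|p\|_1\le1,\ K_j(p)\le w_j\}.$$

The norms $K_j$ increase with $j$ and satisfy $\|p\|\le K_j(p)\le\|p\|_1$. The sets $\Omega_j$ are convex, and $\Omega_J$ contains every probability vector. A linear map of norm at most $C$ for both $\|\cdot\|_1$ and $\|\cdot\|$ takes $\Omega_j$ into $C\Omega_j$.

Since $w_j\le2$, each $p\in\Omega_j$ is a sum $p'+p''$ with $\|p'\|_1\le w_j$ and with $p''$ in
$$\Omega_j'=\{p:\|p\|_1\le3,\ \|p\|\le w_j/\sqrt j\}.$$
Let $\zeta$ be a random vector whose coordinates satisfy $\Pr(|\zeta_i|>t)\le2e^{-t^2/2}$. Splitting each coordinate at the level $2\sqrt j$ gives
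$$\mathbb E\sup_{p\in\Omega'_j}|\zeta^Tp|\ \le\ 6\sqrt j+\frac{w_j}{\sqrt j}\cdot2\sqrt n\,e^{-j}\ \le\ 8\sqrt j.\tag{10}$$

**LEMMA 6.** *Let $N$ have at most $n$ rows and columns, and independent mean-zero entries in $[-1,1]$. With probability $1-n^{-\Omega(\log n)}$ we have $\|N\|\le C\sqrt n$ and*
$$|p^TNq|\le Cw_j\qquad\text{for all }j\le J\text{ and }p,q\in\Omega_j ,$$
*where $C$ is an absolute constant.*

*Proof.* Split $p$ and $q$ as above. The terms involving $p'$ or $q'$ contribute at most $4w_j$. Let $f(N)$ be the supremum of $p^TNq$ over $p,q\in\Omega'_j$. This is a convex function of the entries.

Each entry can be represented as a conditional expectation of a random sign. A random sign is a conditional expectation of $\sqrt{\pi/2}$ times a standard normal variable. So $\mathbb Ef$ is at most $\sqrt{\pi/2}$ times its value for a Gaussian matrix.

Chevet's inequality [23, §8.7] bounds the Gaussian value by the radius of each index set times the Gaussian width of the other, summed. By (10), $\mathbb Ef=O(w_j)$.

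A convex $\Lambda$-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by $t$ with probability at most $\exp(-t^2/8\Lambda^2)$ [3, Theorem 6.10]. Here $\Lambda=w_j^2/j$. Taking $t=w_j$ gives probability at most $\exp(-j^2/8w_j^2)\le\exp(-J^2/32)$. Sum over $j$. The same argument with Euclidean unit balls bounds $\|N\|$. ∎

The next two lemmas use symmetrization and contraction [12, Chapters 4 and 6] in the following form. Let $H$ have $k$ independent, identically distributed, symmetric rows, and let $\zeta^T$ be their sum divided by $\sqrt k$. If $\psi$ is $\Lambda$-Lipschitz and $\psi(0)=0$, then for every bounded set $\Omega$,
$$\mathbb E\sup_{p\in\Omega}\Big|\operatorname{avg}_i\psi((Hp)_i)-\mathbb E\psi((Hp)_1)\Big|\le\frac{4\Lambda}{\sqrt k}\,\mathbb E\sup_{p\in\Omega}|\zeta^Tp|.\tag{11}$$
Its use with a ramp function is Mendelson's small-ball method [15]. Part (b) below is a bounded version of an embedding in [6].

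**LEMMA 7.**

(a) *There is an integer $D$ such that a random sign matrix $H$, with at least $D$ times as many rows as columns, has the following property with probability at least $0.9$. For every $p$, at least $1/20$ of the entries of $Hp$ are at least $\|p\|/4$.*

(b) *For each $\varepsilon'>0$ there are an integer $D'$ and a bounded symmetric distribution as follows. If $k\ge D'd$, then a $k$ by $d$ matrix $\Gamma$ of independent samples satisfies, with probability at least $0.9$,*
$$(1-\varepsilon')\|q\|\le\|\Gamma q\|_1/k\le(1+\varepsilon')\|q\|\qquad\text{for all }q.\tag{12}$$

*Proof.* On the unit sphere of $\mathbb R^d$, and for entries of variance at most 2, the right side of (11) is at most $4\Lambda\sqrt{2d/k}$.

For (a), the Paley–Zygmund inequality gives $\Pr((Hp)_1\ge1/2)\ge3/32$ for unit $p$. Let $\psi$ be 0 below $1/4$, be 1 above $1/2$, and be linear in between.

For (b), truncate $\sqrt{\pi/2}$ times a standard normal variable symmetrically, with root mean square error at most $\varepsilon'/2$. Then $\mathbb E|(\Gamma q)_1|$ is within $\varepsilon'/2$ of 1 for unit $q$. Take $\psi(t)=|t|$.

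In both cases (11) and Markov's inequality finish the proof. ∎

**LEMMA 8.** *Fix $C_0\ge1$. There are constants $c_1>0$ and $j_0$ as follows. Let $H$ be a random sign matrix with at most $n$ columns and between $n/C_0$ and $n$ rows. With probability at least $0.9$, whenever $j_0\le j\le J$, $p\in2\Omega_j$ and $K_j(p)\ge w_j/8$,*

(a) *the set $\{i:(Hp)_i\ge c_1w_j\}$ is nonempty, and its uniform distribution lies in $\Omega_j$;*

(b) *$\operatorname{avg}_i(Hp)_i\le c_1w_j/2$.*

*Proof.* Montgomery-Smith [16] proved that, for an absolute $C\ge1$, all $p\neq0$ and all $t>0$,
$$\Pr\Big((Hp)_1\ge C^{-1}\min_{p=p'+p''}(\|p'\|_1+t\|p''\|)\Big)\ge C^{-1}e^{-Ct^2}.$$
For $t^2=j/(4C)$, the minimum is at least $K_j(p)/\sqrt{4C}$. So for the vectors in question, and a suitable $c_1$,
$$\Pr\big((Hp)_1\ge2c_1w_j\big)\ge C^{-1}e^{-j/4}.$$

Let $k$ be the number of rows. By (10), the vector $\zeta$ of (11) satisfies
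$$\frac1{w_j\sqrt k}\,\mathbb E\sup_{p\in2\Omega_j}|\zeta^Tp|=O\Big(\sqrt j\,2^{-j}+\sqrt{\tfrac{\log n}n}\Big)=O(\sqrt j\,2^{-j}).\tag{13}$$
Apply (11) with the ramp that rises from 0 at $c_1w_j$ to 1 at $2c_1w_j$. By Markov's inequality, except with probability $O(\sqrt j\,2^{-j}e^{j/4})$, every set in (a) has at least $ke^{-j/4}/(2C)$ elements. Its uniform distribution then has $K_j$-norm $O(\sqrt j\,e^{j/8}/\sqrt n)$, which is at most $w_j$ for large $j$.

The average in (b) equals $\zeta^Tp/\sqrt k$. By (13), (b) fails with probability $O(\sqrt j\,2^{-j})$. Both failure bounds are summable in $j$, so a large $j_0$ suffices. ∎

## E. The perturbed game

### Construction

Take $K,\varepsilon,W,b_0,b_1$ from Theorem 1. There is a constant $K'\ge1$ such that
$$\|Wu+b_0+\xi b_1-u\|\le K'\sqrt g\qquad\text{for }u\in[-1,1]^d,\ 0\le\xi\le400.\tag{14}$$
Put $\varepsilon'=(\varepsilon/12K')^2$. Take $D$ and $D'$ from Lemma 7, and let $h=4D(D+1)+1$.

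Given $n$, let $m$ be the largest multiple of 4 with $h(D+1)m\le n$. Let $\ell$ be the largest integer for which $k=D'Kg$ is at most $m/2$. Then $m$, $g$ and $k$ all have order $n$, and
$$\ell=\Theta(n/\log n).$$
One small constant $\eta>0$ remains to be chosen. From here on, implied constants depend on neither $\eta$ nor $n$.

Fix three matrices, which exist by §D:

- a $Dm$ by $m$ sign matrix $G$ satisfying Lemma 7(a), such that $G$ and $-G^T$ both satisfy Lemma 8;
- a $D(D+1)m$ by $(D+1)m$ sign matrix $H$ satisfying Lemmas 6 and 7(a);
- a $k$ by $d$ matrix $\Gamma$ with bounded entries, satisfying (12) and, up to a constant factor, Lemma 6.

Divide each player's strategies into $m$ *working groups* of size $h$ and $Dm$ *guard groups* of size $h$ or $h+1$. For a mixed strategy $x$, let $\hat x=(\hat x_1,\hat x_2)$ list the total probabilities of the working groups and of the guard groups. Put
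$$\iota(x)=\mathbf 1^T\hat x_1-\mathbf 1^T\hat x_2,\qquad a(x)=2m\hat x_1,\qquad \mathcal D(x)=\Big(\frac{a(x)-\mathbf 1}\eta,\ 2m\eta\,\hat x_2\Big).$$
Use the same notation for $y$. The *defect* $\mathcal D$ is large when the working groups are unevenly weighted or the guard weights are concentrated.

Let $\Pi$ subtract the mean from a vector in $\mathbb R^m$, and define $Z$ by
$$x^TZy=\hat x_2^TG\Pi\hat y_1-\hat y_2^TG\Pi\hat x_1+\iota(x)\iota(y).$$
Our game is this zero-sum game with small *bonuses* $\beta$:
$$(Ay)_i=(Zy)_i+\frac{\eta^4}{\sqrt m}\,\beta_i(y),\qquad (B^Tx)_j=-(Z^Tx)_j+\frac{\eta^4}{\sqrt m}\,\beta_j(x).\tag{15}$$
Strategies in one group have equal payoffs in $Z$. The bonuses are affine in the opponent's strategy. Their constant terms are multiplied by $\mathbf 1^Tx=1$ or $\mathbf 1^Ty=1$, so (15) defines matrices $A$ and $B$.

Some strategies will be called *alarms*. Let $\varphi(x)$ and $\varphi(y)$ be the total probabilities of the two players' alarms. Bonuses are zero except in the following disjoint families of working groups.

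1. *Sensors.* Each player has $m/4$ sensor groups, each with $h-1$ alarms. These alarms are indexed by the rows of $H$. Alarm $i$ has bonus $(H\mathcal D)_i/\sqrt m-1/8$, where $\mathcal D$ is the opponent's defect.

2. *Relays.* The row player has $m/4$ relay groups, each with one alarm. Its bonus is $\varphi(y)-1/800$.

3. *Computing groups.* The row player has $d$ of these and the column player has $k$. In each, one strategy has sign $+$ and the others have sign $-$. Let $u_i$ be $2m$ times the signed sum of the probabilities in row group $i$. Define $v_j$ likewise for column group $j$. Put
$$\xi=400\,\varphi(x),\qquad q=Wu+b_0+\xi b_1-u .$$
A strategy of sign $\pm$ has bonus $\pm(\Gamma^Tv)_i/\sqrt m$ in row group $i$, and $\pm(\Gamma q)_j/\sqrt m$ in column group $j$.

The computing groups act like an imitation game [14], with the identity matrix replaced by dense sign measurements as in one-bit compressed sensing [18].

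Now let $N_1$ and $N_2$ be any matrices such that $\eta^{-7}N_1$ and $\eta^{-7}N_2$ satisfy the conclusion of Lemma 6. The next two lemmas concern the game
$$(A+N_1,\ B+N_2)=(Z+E_1,\ -Z+E_2).$$

The bonus part of each payoff matrix is $\eta^4$ times a sum of boundedly many terms of two kinds. A term of the first kind has entries $O(1/\sqrt n)$. A term of the second kind is $\Gamma$, $H$ or a transpose, composed with a linear map on each side. For both $\|\cdot\|_1$ and $\|\cdot\|$, one of these maps has norm $O(1)$ and the other has norm $O(1/\eta)$. Indeed, $x\mapsto q/m$ has norms $O(1)$ by Theorem 1, and $x\mapsto\mathcal D(x)/m$ has norms $O(1/\eta)$.

It follows that the bonus parts have entries $O(\eta^3)$. So $A$ and $B$ have entries in $[-4,4]$ when $\eta$ is small. It also follows that
$$|x^TE_1y|,\ |x^TE_2y|=O(\eta^3)\,w_j\qquad\text{for }x,y\in\Omega_j.\tag{16}$$

### The equilibrium points

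**LEMMA 9.** *If $\eta$ is small, every equilibrium point satisfies $\|\mathcal D(x)\|,\|\mathcal D(y)\|=O(\eta\sqrt m)$.*

*Proof.* Splitting group probabilities among the members of the groups increases neither norm. So $\hat x\in\Omega_j$ implies $x\in\Omega_j$, and we may describe strategies by their group probabilities.

Increase $j_0$, if necessary, so that $\sqrt{20j/m}\le w_j/4$ for $j\ge j_0$. A uniform distribution on at least $m/20$ groups then lies in $\Omega_j$.

Let $j\ge j_0$ be least such that $\hat x,\hat y\in\Omega_j$. Adding the two equilibrium inequalities and using (16) gives
$$x'^TZy-x^TZy'\le O(\eta^3)\,w_j\tag{17}$$
for all mixed strategies $x',y'\in\Omega_j$.

Let $p_1$ be uniform on the working groups. By Lemma 7(a), there is a distribution $p_2\in\Omega_j$ on the guard groups with $p_2^TG\Pi\hat y_1\ge\|\Pi\hat y_1\|/4$. Their equal mixture $x'$ has $\iota(x')=0$, so
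$$x'^TZy\ge\|\Pi\hat y_1\|/8\ge0.\tag{18}$$
In the same way, some $y'\in\Omega_j$ has $-x^TZy'\ge\|\Pi\hat x_1\|/8\ge0$. Hence (17) bounds each of $x'^TZy$ and $-x^TZy'$ separately.

Suppose $j>j_0$. By minimality, one of $\hat x,\hat y$ has $K_j$-norm above $w_j/2$. Say it is $\hat y$; the other case is the same, because the deviations below have $\iota=0$. The vector $\hat y_1-\Pi\hat y_1$ has $K_j$-norm at most $\sqrt{j/m}\le w_j/4$. So one of two cases occurs.

*Case I: $K_j(\Pi\hat y_1)\ge w_j/8$.* Since $\Pi\hat y_1\in2\Omega_j$, we may replace $p_2$ by the distribution that Lemma 8 supplies for $G$ and $\Pi\hat y_1$. The equal mixture then has $x'^TZy\ge c_1w_j/2$.

*Case II: $K_j(\hat y_2)\ge w_j/8$.* Keep $p_2$, and replace $p_1$ by the distribution that Lemma 8 supplies for $-G^T$ and $\hat y_2$. The two parts of that lemma give $-\hat y_2^TG\Pi p_1\ge c_1w_j/2$. The equal mixture then has $x'^TZy\ge c_1w_j/4$.

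For small $\eta$, either case contradicts (17). Hence $j=j_0$, and $\|\hat x\|,\|\hat y\|\le w_{j_0}=O(1/\sqrt n)$.

Now (17) and (18) give $\|\Pi\hat y_1\|=O(\eta^3/\sqrt n)$. In $Z$, the original $p_1$ earns $\iota(y)$ against $y$, and the original $p_2$ earns at least $-\iota(y)$. So $|\iota(y)|=O(\eta^3/\sqrt n)$ as well. Since
$$a(y)-\mathbf 1=2m\,\Pi\hat y_1+\iota(y)\mathbf 1,$$
the first block of $\mathcal D(y)$ has norm $O(\eta^2\sqrt m)$. The second has norm $O(\eta\sqrt m)$. The argument for $x$ is the same, with the sign of the $\iota$ term reversed. ∎

### Points with few missing strategies

**LEMMA 10.** *Let $\eta$ be small. Suppose that $\|\mathcal D(x)\|,\|\mathcal D(y)\|\le\sqrt m$, and that at most $\eta^2m$ strategies are missing at $(x,y)$. Then:*

(a) *$(\xi,u)$ satisfies (9);*

(b) *if one of the two defects has norm $\sqrt m$, then $\xi\ge1$;*

(c) *if $(x,y)$ is an equilibrium point, then $\xi\le1/4$.*

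*Proof.* The hypothesis gives $\|a-\mathbf 1\|\le\eta\sqrt m$ for both players, and $\|x\|,\|y\|=O(1/(\eta\sqrt m))$. So the noise payoffs $N_1y$ and $N_2^Tx$ have norm $O(\eta^6)$.

Call a working group *faulty* if any of the following holds:

- it contains a missing strategy;
- its entry of $a$ is below $1/2$;
- one of its strategies has a noise payoff exceeding $\eta^5/\sqrt m$ in absolute value.

There are $O(\eta^2m)$ faulty groups. In any other working group, (15) shows that every strategy in use has a bonus within $2\eta$ of the largest bonus in the group.

(b) Suppose one player's defect has norm $\sqrt m$. By Lemma 7(a), at least $m/80$ of the opponent's sensor groups contain an alarm with bonus at least $1/8$. Each of these groups that is not faulty puts all its probability, which is at least $1/(4m)$, on alarms. The opponent's value of $\varphi$ is therefore at least $1/320-O(\eta^2)\ge1/400$.

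If the opponent is the row player, this says $\xi\ge1$. Otherwise the relay alarms have bonus at least $1/800$. Then every relay group that is not faulty uses only its alarm, and again $\varphi(x)\ge1/400$.

(c) By Lemma 9 and $\|H\|=O(\sqrt m)$, all but $O(\eta^2m)$ sensor alarms have bonus at most $-1/16$. So alarms are used in only $O(\eta^2m)$ sensor groups. Any $t$ working groups of one player have total probability at most $(t+\eta\sqrt{tm})/(2m)$. Hence $\varphi(y)=O(\eta^2)$.

The relay alarms then have bonus below $-1/1000$, and are used only in faulty groups. So $\varphi(x)=O(\eta^2)$ too, and $\xi\le1/4$.

(a) Let $\bar u_i$ and $\bar v_j$ be the conditional mean signs in the computing groups, taken to be zero in a group of probability zero. They lie in $[-1,1]$, and $\|u-\bar u\|,\|v-\bar v\|\le\eta\sqrt m$. Put
$$\bar q=W\bar u+b_0+\xi b_1-\bar u,\qquad p=\Gamma^T\bar v/k .$$
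Then $\|q-\bar q\|=O(\eta\sqrt m)$. The upper bound in (12) gives $\|p\|\le1+\varepsilon'$.

In a column computing group that is not faulty,
$$|(\Gamma q)_j|-\bar v_j(\Gamma q)_j\le2\eta\sqrt m .$$
Since $\|\Gamma q\|=O(m)$, the Cauchy–Schwarz inequality bounds the sum of the left sides over the faulty groups by $O(\eta m^{3/2})$. The same statements hold for the row groups, with $\Gamma^Tv$ and $\bar u$.

Sum over the groups, divide by $k$, and replace $q,v$ by $\bar q,\bar v$. Using (12) and $\|\Gamma\|=O(\sqrt m)$, we obtain
$$p^T\bar q\ge(1-\varepsilon')\|\bar q\|-O(\eta\sqrt g),\qquad\|p\|_1-p^T\bar u\le O(\eta\sqrt g).\tag{19}$$

Let $f=\operatorname{clip}(\bar u+\bar q)-\bar u$. Each $f_i$ lies between 0 and $\bar q_i$, so $\|f\|\le\|\bar q\|$ and $\bar q^Tf\ge\|f\|^2$.

Suppose that $\|f\|\ge\varepsilon\sqrt g/2$. For small $\eta$, the first inequality of (19) gives
$$\big\|p-\bar q/\|\bar q\|\big\|^2\le(1+\varepsilon')^2-2(1-\varepsilon')+1+O(\eta)\le9\varepsilon'.$$
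By (14) and the choice of $\varepsilon'$,
$$p^Tf\ \ge\ \|f\|\Big(\frac{\|f\|}{\|\bar q\|}-3\sqrt{\varepsilon'}\Big)\ \ge\ \frac{\varepsilon^2}{8K'}\sqrt g .$$
But $\bar u+f$ lies in the cube, so the second inequality of (19) gives $p^Tf\le O(\eta\sqrt g)$. For small $\eta$ this is a contradiction.

Thus $\|f\|<\varepsilon\sqrt g/2$. Now $\|f\|$ is the left side of (9) at $\bar u$, and passing from $\bar u$ to $u$ changes that side by $O(\eta\sqrt g)$. This proves (9). ∎

**THEOREM 2.** *There is an absolute constant $c>0$ such that, for every large $n$, there is a game $(A,B)$ of order $n$, with entries in $[-1,1]$, having the following property. Let each of $N_1$ and $N_2$ be a random matrix with independent mean-zero entries in $[-c,c]$. Then, with probability $1-n^{-\Omega(\log n)}$, every $cn$-defective path of $(A+N_1,B+N_2)$ has at least $2^{cn/\log n}$ segments.*

*Proof.* Fix $\eta$ small enough for all the preceding statements. Consider first the game (15), with noise bounded by $\eta^7$. By Lemma 6, Lemmas 9 and 10 apply with the stated probability.

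Take an $\eta^2m$-defective path. A pure strategy has defect of norm at least $2m\eta$, which exceeds $\sqrt m$ for large $n$. At the end of the path both defects have norm below $\sqrt m$, by Lemma 9. So there is a last point at which the larger of the two norms equals $\sqrt m$.

Lemma 10 applies from that point on. The pair $(\xi,u)$ is a linear function of $x$, so it traces a polygonal path with no more segments than the original path. It satisfies (9), starts with $\xi\ge1$, and ends with $\xi\le1/4$. By Theorem 1 there are at least $2^\ell$ segments.

Divide all payoffs by 4. Choose $c\le\eta^7/4$ so small that $cn\le\eta^2m$ and $cn/\log n\le\ell$ for all large $n$. ∎

**THEOREM 3.** *Perturb the entries of the game of Theorem 2 independently, either uniformly in $[-\sigma,\sigma]$ with $\sigma\le c$, or by centered normal variables of standard deviation $\sigma\le c/(3\sqrt{\ln n})$. With probability $1-o(1)$, all $2n$ Lemke–Howson paths have at least $2^{cn/\log n}$ edges.*

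*Proof.* The uniform case follows from Theorem 2 and §B. In the normal case, replace by zero every noise entry whose absolute value exceeds $c$. This preserves independence and zero means. With probability $1-o(1)$ it changes no entry. ∎

## F. Remarks

The polyhedron $X\times Y$ has at most $\binom{2n}n^2\le16^n$ extreme points. So for uniform noise of any size at most $c$, the worst-case expected length of a Lemke–Howson path lies between $2^{\Omega(n/\log n)}$ and $2^{O(n)}$. The logarithm enters only through the size of the graph in Lemma 1. Whether it can be removed is left open.

The number $cn$ of missing strategies has the right order. In a nondegenerate game every equilibrium point is an extreme point of $X\times Y$. If all $2n$ conditions may be violated, the diameter bound of Kalai and Kleitman [11] supplies a path of $n^{O(\log n)}$ edges to it. Short edge paths thus exist in our perturbed games, but each must at some point violate a constant fraction of the conditions (1).

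Long paths do not require precise data. Round each entry of the game of Theorem 2, independently and without bias, to a neighboring multiple of $1/\lceil1/c\rceil$. This is an admissible perturbation. After scaling, it gives games with integer payoffs bounded by an absolute constant in which every $cn$-defective path has at least $2^{cn/\log n}$ segments.

The constant $c$ obtained here is very small, and the games are produced by the probabilistic method. The theorems do not address noise of arbitrary size or purely random games.

## REFERENCES

[1] N. Agarwal, K. Chandrasekaran, A. Kolla and V. Madan, *On the expansion of group-based lifts*, SIAM J. Discrete Math., 33 (2019).

[2] S. Boodaghians, J. Brakensiek, S. B. Hopkins and A. Rubinstein, *Smoothed complexity of 2-player Nash equilibria*, Proc. 61st FOCS, 2020; arXiv:2007.10857.

[3] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

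[4] X. Chen, X. Deng and S.-H. Teng, *Settling the complexity of computing two-player Nash equilibria*, J. ACM, 56 (2009).

[5] G. Cybenko, *Approximation by superpositions of a sigmoidal function*, Math. Control Signals Systems, 2 (1989), pp. 303–314.

[6] T. Figiel, J. Lindenstrauss and V. D. Milman, *The dimension of almost spherical sections of convex bodies*, Acta Math., 139 (1977), pp. 53–94.

[7] P. W. Goldberg, C. H. Papadimitriou and R. Savani, *The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions*, ACM Trans. Econ. Comput., 1 (2013); arXiv:1006.5352.

[8] M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis, *Exponential lower bounds for finding Brouwer fixed points*, J. Complexity, 5 (1989), pp. 379–416.

[9] S. Hoory, N. Linial and A. Wigderson, *Expander graphs and their applications*, Bull. Amer. Math. Soc., 43 (2006), pp. 439–561.

[10] C. Ickstadt, T. Theobald and B. von Stengel, *Equilibrium numbers in non-square bimatrix games*, arXiv:2609.24878, 2026.

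[11] G. Kalai and D. J. Kleitman, *A quasi-polynomial bound for the diameter of graphs of polyhedra*, Bull. Amer. Math. Soc., 26 (1992), pp. 315–316.

[12] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[13] C. E. Lemke and J. T. Howson, Jr., *Equilibrium points of bimatrix games*, J. Soc. Indust. Appl. Math., 12 (1964), pp. 413–423.

[14] A. McLennan and R. Tourky, *Imitation games and computation*, Games Econom. Behav., 70 (2010), pp. 4–11.

[15] S. Mendelson, *Learning without concentration*, J. ACM, 62 (2015).

[16] S. J. Montgomery-Smith, *The distribution of Rademacher sums*, Proc. Amer. Math. Soc., 109 (1990), pp. 517–522.

[17] P. Panteleev and G. Kalachev, *Quantum LDPC codes with almost linear minimum distance*, IEEE Trans. Inform. Theory, 68 (2022), pp. 213–229.

[18] Y. Plan and R. Vershynin, *Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach*, IEEE Trans. Inform. Theory, 59 (2013), pp. 482–494.

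[19] A. Rubinstein, *Settling the complexity of computing approximate two-player Nash equilibria*, Proc. 57th FOCS, 2016.

[20] R. Savani and B. von Stengel, *Hard-to-solve bimatrix games*, Econometrica, 74 (2006), pp. 397–429.

[21] M. Sipser and D. A. Spielman, *Expander codes*, IEEE Trans. Inform. Theory, 42 (1996), pp. 1710–1722.

[22] D. A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time*, J. ACM, 51 (2004), pp. 385–463.

[23] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[24] G. Zémor, *On expander codes*, IEEE Trans. Inform. Theory, 47 (2001), pp. 835–837.
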